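\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\Ub}{\overline{\mathcal U}}
\newcommand{\spow}[2]{\lceil #1\rfloor^{#2}}

\begin{document}

\title{Predefined-Time Resilient Integral Reinforcement Learning From
Attacked Data: A Sharp Worst-Case Attack Threshold for
Input-Constrained Systems With Unknown Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint, January 2027}{}
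\maketitle

\begin{abstract}
This paper determines how large a false-data-injection attack a learning
controller can withstand while meeting an assigned deadline and an
assigned terminal radius. The plant has an unknown locally Lipschitz
drift, known input maps, and bounded inputs. Unmeasured attacks and
disturbances act with amplitude level $\sigma$ on the recorded data and
level $\lambda$ during operation. Suppose that a controller knowing the
drift can meet the specification, with a positive margin, at level
$\kappa$. Given a replay stack that covers the operating domain finely
enough, an integral reinforcement-learning scheme with a tabular critic
meets the same specification, after an arbitrarily short assigned
learning time, whenever $2\sigma+\lambda\le\kappa$. The scheme is told
neither $\sigma$ nor $\lambda$ and needs no smooth value function. The
threshold is sharp in the worst case over drifts. In dimension at least
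two, under a nondegeneracy condition on the input maps, no adaptive or
randomized controller has this guarantee when $2\sigma+\lambda>\kappa$,
however much data it collects. Against an attacker present in both
phases, the best guarantee is therefore one third of the model-based
level. For matched, componentwise bounded attacks on locally
asymptotically controllable plants with inactive state constraints, the
infimal deadline compatible with every terminal radius is identified as
a classical minimum time.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} attacker with access to the actuator channel of a
learning controller can act twice. False-data injection (FDI) first
corrupts the trajectories from which the controller learns, and then
opposes the learned policy. With bounded actuators, neither effect can
be removed by raising a gain. A convergence deadline for such a system
must account for both.

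Integral reinforcement learning (IRL) replaces the unknown drift by
measured finite-window transitions \cite{Vrabie,Modares}, and two-power
dissipation gives settling times that can be assigned in advance
\cite{Polyakov,Aldana}. Vu and Doan \cite{VD} combine these tools for
saturated plants under FDI attacks and disturbances. Their main result
\cite[Thm.~3]{VD} places the state and the critic error in a residual
set by a prescribed time. It assumes a differentiable solution of the
Hamilton--Jacobi--Isaacs (HJI) equation and a trajectory that remains in
the operating domain. The size of the residual set is not assigned: it
depends on the unknown value function and on mismatch bounds that
persist even with an exact basis. Entry into a prescribed ball is stated
only when all Bellman residuals vanish and the adversary plays the
critic's own saddle policies. Section~VI of \cite{VD} closes by asking
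for the smallest feasible deadline. Later papers treat multi-agent
systems \cite{VDmas} and an attack-free inverse-optimal design
\cite{Vu}, and the review \cite{Bingol} still lists sharp feasible
horizons under uncertainty as a difficulty.

Guarantees for assigned target sets are available in reachability
analysis and symbolic control. Sound reach-avoid sets can be computed
from exact velocity samples \cite{Choi}, and sound finite abstractions
can be learned from data \cite{Hashimoto,Kazemi}. For known models, fine
discretizations realize robustly realizable specifications
\cite{Liu,LiLiu}, and robustness margins can be computed on the
abstraction \cite{Majumdar,AitSi}. On the negative side, bounded
disturbances limit identification accuracy \cite{Tse}, and poisoned data
limit data-driven predictive control \cite{Shinohara}. The exact price
of adaptation is known for a scalar linear plant \cite{Ho}. To our
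knowledge, none of these works determines what fraction of the
model-based attack tolerance survives when the data are attacked too.

This paper determines that fraction for the plant of \cite{VD}. The
contributions are fourfold. First, a replay-based Bellman--Isaacs
equation is constructed that requires neither a smooth value function
nor the attack levels, and a two-power critic solves it exactly in an
assigned time (Theorem~\ref{thm:critic}). Second, with a covering stack
and fine resolution, the learned policy enforces the state constraint,
the deadline, and the assigned radius against every attack of the given
levels, provided that $2\sigma+\lambda\le\kappa$
(Theorem~\ref{thm:main}). Here $\sigma$ and $\lambda$ are the levels
during recording and operation, and $\kappa$ is any level that a
model-based controller withstands with a positive margin. Third, for
every nondegenerate choice of input maps, this inequality cannot be
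weakened over the class of locally Lipschitz drifts by any learning
method (Theorem~\ref{thm:converse}). Finally, for matched, componentwise
bounded attacks and locally asymptotically controllable plants, the
deadline question of \cite{VD} is answered by upper and lower bounds
that coincide when the state constraint is inactive
(Theorem~\ref{thm:time}).

\textbf{Notation:} The symbol $\|\cdot\|$ denotes the Euclidean norm,
$\|\cdot\|_\infty$ the maximum norm, and $\B$ the closed unit ball of
$\R^n$. Sums of sets are Minkowski sums. We write
$\spow{s}{\gamma}:=|s|^\gamma\sgn(s)$, $s_+:=\max\{s,0\}$, and $\sat(s)$
for the projection of $s$ onto $[-1,1]$. Scalar functions act on vectors
componentwise.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

The following known estimate \cite{Aldana,VD} is obtained by separation
of variables.

\begin{lemma}[Two-power comparison]\label{lem:comp}
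Let $0<\gamma_1<1<\gamma_2$ and $\alpha>0$. Let $Y\ge0$ be locally
absolutely continuous on $[0,\infty)$, with
$\dot Y\le-\alpha(Y^{\gamma_1}+Y^{\gamma_2})$ almost everywhere on
$\{Y>0\}$. Then $Y(t)=0$ for $t\ge C_\gamma/\alpha$, where
\[
C_\gamma:=\int_0^\infty\frac{ds}{s^{\gamma_1}+s^{\gamma_2}}
=\frac{\pi}{(\gamma_2-\gamma_1)
\sin\frac{\pi(1-\gamma_1)}{\gamma_2-\gamma_1}}.
\]
\end{lemma}

\subsection{Saturation-Constrained Deadline Game}

As in \cite{VD}, the plant is
\begin{equation}\label{eq:plant}
\dot x=f(x)+g(x)(u+a)+k(x)d,
\end{equation}
with measured state $x\in\R^n$, unmeasured attack $a$, and unmeasured
disturbance $d$. The input must lie in
$\cU:=\{u\in\R^m:|u_\ell|<\bar u_\ell,\ \ell=1,\dots,m\}$, whose closure
is denoted by $\Ub$. Put $w:=\col\{a,d\}$, $G:=[\,g\ \ k\,]$, and
\[
F(x,u,w):=f(x)+g(x)u+G(x)w.
\]

\begin{assumption}[Plant and domain]\label{ass:plant}
The maps $f,g,k$ are locally Lipschitz on $\R^n$. The drift $f$ is
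unknown and satisfies $f(0)=0$, while $g$ and $k$ are known. The
operating domain $\Omega$ and the initial set $X_0\subset\Omega$ are
compact, and $0\in\inte\Omega$.
\end{assumption}

Fix a compact convex reference set $\cW=-\cW$. A measurable signal $w$
has \emph{level} $\lambda\ge0$ if it takes values in $\lambda\cW$. The
signals in \cite{VD} have level one for
$\cW=\{\|a\|\le\bar a,\ \|d\|\le\bar d\}$. They are also square
integrable, which is not required here.

Given a horizon $T_X>0$, a radius $r>0$, and a starting time $t_0$, the
objective is
\begin{equation}\label{eq:spec}
x(t)\in\Omega\ \ (t\ge t_0),\qquad
\|x(t)\|\le r\ \ (t\ge t_0+T_X).
\end{equation}
Bounded inputs cannot achieve every pair $(T_X,r)$. The learner is
therefore compared with a controller that knows $f$ and even measures
the current attack. Recall that a map between signals is
\emph{nonanticipative} if arguments that agree almost everywhere on
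$[0,t]$ have images that do so as well.

\begin{definition}[Attainable specification]\label{def:att}
The pair $(T_X,r)$ is \emph{$\kappa$-attainable for $f$ with margin
$\epsilon>0$} if, for each $x_0\in X_0$, there is a nonanticipative map
from signals $(w,e)$ to measurable $\Ub$-valued inputs $u$ with the
following property. For every $w$ of level $\kappa$ and every measurable
$e$ with $\|e(t)\|\le\epsilon$, the solution of
\begin{equation}\label{eq:bench}
\dot y=F(y,u,w)+e,\qquad y(0)=x_0,
\end{equation}
satisfies $y(t)+\epsilon\B\subset\Omega$ for $t\ge0$ and
$\|y(t)\|\le r-\epsilon$ for $t\ge T_X$. The pair is
\emph{$\kappa$-attainable} if this holds for some $\epsilon>0$.
\end{definition}

Only the existence of these maps is used; the learner has no access to
them. Proposition~\ref{prop:hji} and Theorem~\ref{thm:time} give
sufficient conditions for attainability.

Given $\kappa$ and $\epsilon$, choose $L\ge1$ and $M$ such that
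\begin{equation}\label{eq:LM}
\begin{aligned}
\|F(x,u,w)\|&\le M-\epsilon,\\
\|F(x,u,w)-F(x',u,w)\|&\le L\|x-x'\|
\end{aligned}
\end{equation}
for $x,x'\in\Omega$, $u\in\Ub$, and $w\in\kappa\cW$. Comparing $u$ with
$-u$ shows that $\|g(x)u\|\le M$ as well. Let $\bar G>0$ bound
$\|G(x)w\|$ on $\Omega\times\cW$.

\section{Integral Bellman--Isaacs Learning}

The replay stack consists of finitely many windows $[t_i-T,t_i]$ of
trajectories of \eqref{eq:plant}, generated by arbitrary inputs in
$\Ub$. For each window, store the two endpoint states and
\begin{equation}\label{eq:vi}
v_i:=\frac1T\Big[x(t_i)-x(t_i-T)-\int_{t_i-T}^{t_i}g(x)u\,dt\Big].
\end{equation}

\begin{definition}[Covering stack]
The stack is \emph{$\delta$-covering} if every point of $\Omega$ is
within distance $\delta$ of a stored endpoint.
\end{definition}

\begin{remark}[Relation to the rank condition]
The richness condition \cite[Def.~3]{VD} requires the increments
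$\phi(x(t_i))-\phi(x(t_i-T))$ of a basis $\phi$ to span the weight
space. Each basis function must then be nonzero at some stored endpoint.
If the supports of the basis functions cover $\Omega$ and have diameter
at most $\delta$, that condition therefore implies $\delta$-covering.
For globally supported bases it does not.
\end{remark}

Choose a tolerance $\eta>0$ and a sampling period $h=T_X/N$, with $N$ a
positive integer. The resolution requirement is
\begin{equation}\label{eq:res}
\eta\le\frac{\epsilon}{20},\qquad
h\le\frac{\eta^2}{LM^2},\qquad
\delta+MT\le\frac{\eta}{L}.
\end{equation}
If $L,M,\epsilon$ are unknown, the choice $h\le\eta^3$ and
$\delta,T\le\eta^2$ satisfies \eqref{eq:res} for all small $\eta$. Since
$\eta\le M/20$, \eqref{eq:res} implies $h<1$ and
\begin{equation}\label{eq:small}
L(\eta h/4+Mh)\le2LMh\le\eta/10.
\end{equation}

Let $\Xi\subset\Omega$ be a finite set such that every $x\in\Omega$ has
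a nearest point $[x]\in\Xi$ with $\|x-[x]\|\le\eta h/4$. Define
\begin{align*}
\Xi^\circ&:=\{\xi\in\Xi:\xi+\eta\B\subset\Omega\},\\
\cU_0&:=\{u:u_\ell=\pm(1-h)\bar u_\ell,\ \ell=1,\dots,m\}\subset\cU.
\end{align*}
For $\xi\in\Xi^\circ$, let $\hat f(\xi)$ be the average of $v_i$ over
the windows with an endpoint within $\delta$ of $\xi$. For $u\in\cU_0$
and $\xi'\in\Xi$, let $\theta(\xi,u,\xi')$ be the infimum of all
$\theta\ge0$ such that
\begin{equation}\label{eq:theta}
\frac{\xi'-\xi}{h}\in\hat f(\xi)+g(\xi)u+\theta G(\xi)\cW+2\eta\B,
\end{equation}
with $\inf\emptyset=\infty$. This is the attack level needed to explain
the transition from $\xi$ to $\xi'$ when the stack is taken at face
value. Put $\zeta:=\eta/\bar G$.

\begin{lemma}[Apparent and actual levels]\label{lem:levels}
Let \eqref{eq:res} hold and $\sigma,\lambda\le\kappa$. Suppose that the
stack is $\delta$-covering and was recorded under a signal of level
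$\sigma$. For $\xi\in\Xi^\circ$ and $u\in\cU_0$, the following hold.

\emph{(a)} $\hat f(\xi)-f(\xi)\in\sigma G(\xi)\cW+\eta\B$.

\emph{(b)} Suppose that $x(t)\in\Omega$, $[x(t)]=\xi$, and $u$ is held
on $[t,t+h]$ against a signal of level $\lambda$. Then the state stays
in $\xi+\eta\B$ on this interval, and
$\theta(\xi,u,[x(t+h)])\le\sigma+\lambda$.

\emph{(c)} If $\theta(\xi,u,\xi')<\sigma+\lambda+\zeta$, then
\[
(\xi'-\xi)/h\in F\big(\xi,u,(2\sigma+\lambda)\cW\big)+4\eta\B.
\]
\end{lemma}

\begin{proof}
(a) The speed in $\Omega$ is less than $M$. A window with an endpoint
within $\delta$ of $\xi$ therefore stays within $\delta+MT\le\eta/L$ of
$\xi$, and hence in $\Omega$. The vector $v_i$ is the mean of $F(x,0,w)$
over that window. Replacing $x$ by $\xi$ changes this mean by at most
$\eta$, and the mean of $w$ belongs to $\sigma\cW$ by convexity.
Averaging over windows preserves the inclusion.

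(b) In the same way, the state stays within $\eta h/4+Mh<\eta$ of $\xi$.
By \eqref{eq:small}, replacing $x$ by $\xi$ changes the mean velocity by
at most $\eta/10$. Rounding the two endpoints changes it by at most
$\eta/2$. Thus, for $\xi'=[x(t+h)]$,
\[
(\xi'-\xi)/h\in f(\xi)+g(\xi)u+\lambda G(\xi)\cW+\eta\B.
\]
Now use (a), the symmetry of $\cW$, and
$\sigma\cW+\lambda\cW=(\sigma+\lambda)\cW$.

(c) Inclusion \eqref{eq:theta} holds with
$\theta=\sigma+\lambda+\zeta$. Substitute (a) and use
$\zeta G(\xi)\cW\subset\eta\B$.
\end{proof}

The level $\sigma$ is thus paid twice. The learner must guard against a
bias of size $\sigma$ around $\hat f$, and $\hat f$ may itself be
displaced from $f$ by that amount.

A \emph{node} is a pair
$z=(j,\xi)\in\mathcal Z:=\{0,\dots,N\}\times\Xi$. It is \emph{safe} if
$\xi\in\Xi^\circ$ and, in the case $j=N$, also $\|\xi\|\le r-\eta$. Set
\[
\begin{gathered}
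j^+:=\min\{j+1,N\},\qquad P:=|\mathcal Z|,\\
\beta:=\exp(-\zeta/P),\qquad \omega:=\exp(-\theta)\in[0,1].
\end{gathered}
\]
The critic is a table $W\in\R^P$ with one weight per node. Define the
Bellman--Isaacs operator by $(\mathcal BW)_z:=1$ at unsafe nodes and by
\begin{equation}\label{eq:B}
(\mathcal BW)_{(j,\xi)}:=\min_{u\in\cU_0}\max_{\xi'\in\Xi}
\min\big\{\omega(\xi,u,\xi'),\,\beta W_{(j^+,\xi')}\big\}
\end{equation}
at safe nodes. A small value means that only a strong attack can force a
violation. Min--max robustness recursions on finite graphs appear in
\cite{Majumdar}, and discounting is used to make safety equations
contractive in \cite{Fisac}.

Minima and maxima are nonexpansive, so $\mathcal B$ is a
$\beta$-contraction in $\|\cdot\|_\infty$. Let $W^*$ be its fixed point.
For a safe node $z$, let $u^*(z)$ be the minimizer in \eqref{eq:B} at
$W=W^*$, with a fixed rule for ties. A \emph{greedy transition} leads
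from a safe node $z=(j,\xi)$ to a node $(j^+,\xi')$, and its
\emph{plausibility} is $\omega(\xi,u^*(z),\xi')$.

\begin{lemma}[Critic certificate]\label{lem:cert}
Let $c,c'\in(0,1]$.

\emph{(a)} Let $\mathcal S$ be a set of safe nodes. Suppose that each
$(j,\xi)\in\mathcal S$ has an input $u\in\cU_0$ such that
$\omega(\xi,u,\xi')>c$ implies $(j^+,\xi')\in\mathcal S$. Then
$W^*\le c$ on $\mathcal S$.

\emph{(b)} If an unsafe node is reachable from $z$ by greedy transitions
of plausibility at least $c'$, then $W^*_z\ge\beta^{P-1}c'$.
\end{lemma}

\begin{proof}
(a) If $W\le c$ on $\mathcal S$, then \eqref{eq:B} gives
$\mathcal BW\le c$ on $\mathcal S$. Iterate from $W=0$ and pass to the
limit.

(b) A shortest such path $z=z_0,\dots,z_I$ repeats no node, so
$I\le P-1$. We have $W^*_{z_I}=1$ and
$W^*_{z_i}\ge\min\{c',\beta W^*_{z_{i+1}}\}$ for $i<I$. Backward
induction gives $W^*_{z_i}\ge\beta^{I-i}c'$.
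\end{proof}

\section{Predefined-Time Integral Critic}

The stack is frozen at the time $T_E$ at which it becomes covering. For
$t\ge T_E$, the two-power correction of \cite{VD} is applied to the
residual $R:=\hat W-\mathcal B\hat W$:
\begin{equation}\label{eq:update}
\dot{\hat W}=-\alpha_c\big(\spow{R}{\gamma_1}+\spow{R}{\gamma_2}\big),
\qquad0<\gamma_1<1<\gamma_2.
\end{equation}
This is a two-power version of the fixed-point flow in \cite{Borkar}.
Write $\widetilde W:=\hat W-W^*$.

\begin{theorem}[Exact predefined-time critic]\label{thm:critic}
Let $T_W>0$ and
\begin{equation}\label{eq:gain}
\alpha_c\ge\frac{C_\gamma}{(1-\beta)T_W}.
\end{equation}
Then every solution of \eqref{eq:update}, from any initial weight,
satisfies $\widetilde W(t)=0$ for $t\ge T_E+T_W$.
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:update} is continuous, so $C^1$
solutions exist locally and $E:=\|\widetilde W\|_\infty$ is locally
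Lipschitz. Consider a time at which $E$ is positive and differentiable.
Choose $z$ and $s\in\{-1,1\}$ with $s\widetilde W_z=E$. The nonnegative
function $E-s\widetilde W_z$ vanishes at that time, so
$\dot E=s\dot{\hat W}_z$ there. By contraction,
\[
sR_z=E-s(\mathcal B\hat W-\mathcal BW^*)_z\ge(1-\beta)E.
\]
Hence $Y:=(1-\beta)E$ satisfies
$\dot Y\le-\alpha_c(1-\beta)(Y^{\gamma_1}+Y^{\gamma_2})$. Solutions are
therefore bounded and global, and Lemma~\ref{lem:comp} applies.
\end{proof}

The corruption of the data affects $W^*$ but not the convergence to
$W^*$. Its effect on the state is determined next.

\section{Predefined-Time Integral Closed Loop}

\subsection{Assigned Deadline and Assigned Radius}

Split the deadline as $T_p=T_E+T_W+T_X$ and put $t_0:=T_E+T_W$. At time
$t_0+ih$, $i\ge0$, the controller reads the node
\begin{equation}\label{eq:zi}
z_i:=\big(\min\{i,N\},\,[x(t_0+ih)]\big).
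\end{equation}
It then holds, for one period, the minimizer in \eqref{eq:B} at
$W=\hat W$, with the same rule for ties as above. Its action at unsafe
nodes is arbitrary. Neither $\sigma$ nor $\lambda$ enters the
construction.

\begin{lemma}[Invariant set of nodes]\label{lem:tube}
Let $(T_X,r)$ be $\kappa$-attainable for $f$ with margin $\epsilon$, and
let \eqref{eq:res} hold. There is a set $\mathcal S$ of safe nodes with
the following properties.

\emph{(a)} $(0,[x])\in\mathcal S$ for every $x$ within $\epsilon/(8L)$
of $X_0$.

\emph{(b)} Each $(j,\xi)\in\mathcal S$ has an input $u\in\cU_0$ such
that $(j^+,\xi')\in\mathcal S$ whenever $\xi'\in\Xi$ and
\begin{equation}\label{eq:tube}
(\xi'-\xi)/h\in F(\xi,u,\kappa\cW)+4\eta\B.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:tube}.
\end{proof}

\begin{theorem}[Predefined-time learned closed loop]\label{thm:main}
Let Assumption~\ref{ass:plant} hold, and let $(T_X,r)$ be
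$\kappa$-attainable for the true drift with margin $\epsilon$. Suppose
that a $\delta$-covering stack, recorded under a signal of level
$\sigma$, is available at $T_E$. Let \eqref{eq:res} and \eqref{eq:gain}
hold, and let $x(t_0)$ be within $\epsilon/(8L)$ of $X_0$. If
\begin{equation}\label{eq:threshold}
2\sigma+\lambda\le\kappa,
\end{equation}
then, for every initial weight and every signal of level $\lambda$ on
$[t_0,\infty)$,
\begin{gather*}
\widetilde W(t)=0,\quad u(t)\in\cU,\quad x(t)\in\Omega
\qquad(t\ge t_0),\\
\|x(t)\|\le r\qquad(t\ge T_p).
\end{gather*}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:critic}, $\hat W=W^*$ from $t_0$ on, so the
controller applies $u^*(z_i)$ at safe nodes. Set
\[
c':=\exp(-\sigma-\lambda),\qquad
c:=\exp(-\sigma-\lambda-\zeta)=\beta^Pc'.
\]
By Lemma~\ref{lem:levels}(c) and \eqref{eq:threshold}, every transition
with $\omega>c$ satisfies \eqref{eq:tube}. The set $\mathcal S$ of
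Lemma~\ref{lem:tube} therefore meets the hypothesis of
Lemma~\ref{lem:cert}(a). It contains $z_0$, so $z_0$ is safe and
\begin{equation}\label{eq:W0}
W^*_{z_0}\le c<\beta^{P-1}c'.
\end{equation}

Suppose that $z_0,\dots,z_i$ are safe. By Lemma~\ref{lem:levels}(b), the
state remains in $\Omega$ up to time $t_0+(i+1)h$, and
$z_0,\dots,z_{i+1}$ is a path of greedy transitions of plausibility at
least $c'$. Lemma~\ref{lem:cert}(b) and \eqref{eq:W0} show that
$z_{i+1}$ is safe. By induction, every $z_i$ is safe.

During each period, the state stays within $\eta$ of the current grid
point. For $i\ge N$, that point has norm at most $r-\eta$. Since
$t_0+Nh=T_p$ and $\cU_0\subset\cU$, all claims follow.
\end{proof}

\begin{remark}[The interval before $t_0$]
If the stack is collected online, the collecting policy must leave the
state near $X_0$ at time $t_0$. If it is recorded beforehand, as allowed
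in \cite[App.~B]{VD}, take $T_E=0$, $x(0)\in X_0$, and
$T_W\le\epsilon/(8LM)$. The condition on $x(t_0)$ then holds for any
input in $\cU$ and any signal of level $\lambda$ on $[0,T_W]$. No
stabilizing initial policy is needed in that case.
\end{remark}

\begin{remark}[Other kinds of data]\label{rem:data}
The stack enters the proof only through Lemma~\ref{lem:levels}(a). This
gives two variants.

First, suppose that $G$ is constant and $f=\Theta^\top\varphi$, with a
known continuous regressor $\varphi$ whose window means $\bar\varphi_i$
span the regressor space. Write
$\varphi(\xi)=\sum_ic_i(\xi)\bar\varphi_i$ and use
$\hat f(\xi)=\sum_ic_i(\xi)v_i$. Then (a) holds with $\Lambda\sigma$ in
place of $\sigma$, where $\Lambda:=\max_\xi\sum_i|c_i(\xi)|$. A rank
condition thus replaces covering when $2\Lambda\sigma+\lambda\le\kappa$.

Second, if the signal during recording has level $\kappa$, only its mean
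over the windows used at each $\xi$ must lie in $\sigma\cW$. For
disjoint windows of total length $D$, this mean has norm at most
$\|w\|_{\mathcal L_2}/\sqrt D$. If $0\in\inte\cW$, an a priori energy
bound therefore allows $\sigma$ to be made arbitrarily small by
recording for longer.
\end{remark}

The HJI hypothesis of \cite{VD} is one way to obtain attainability. It
provides a positive definite
$V^*\in C(\Omega)\cap C^1(\Omega\setminus\{0\})$ and a $\cU$-valued
feedback $u_H$, continuous away from the origin, such that
\begin{equation}\label{eq:hji}
\nabla V^{*\top}F(x,u_H(x),w)\le-Q(x)+w^\top\Pi w
\end{equation}
for all $x\in\Omega\setminus\{0\}$ and all $w$. Here $Q$ is the state
penalty and $\Pi>0$ collects the attack and disturbance weights. Let
$\Delta:=\max_{w\in\cW}w^\top\Pi w$.

\begin{proposition}[Attainability from the HJI equation]\label{prop:hji}
Assume \eqref{eq:hji}. Let $0<v_0<v_1$ satisfy
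$\{V^*\le v_0\}\subset\inte(r\B)$ and
$X_0\subset\{V^*\le v_1\}\subset\inte\Omega$. Suppose that
$Q\ge q(V^*)$ on the shell $\{v_0\le V^*\le v_1\}$, where $q$ is
continuous and $q>\kappa^2\Delta$ on $[v_0,v_1]$. Then $(T_X,r)$ is
$\kappa$-attainable whenever
\[
T_X>\int_{v_0}^{v_1}\frac{dv}{q(v)-\kappa^2\Delta}.
\]
\end{proposition}

\begin{proof}
Choose $\epsilon'>0$ such that both strict inequalities involving
$\kappa^2\Delta$ hold with $\kappa^2\Delta+\epsilon'$ in its place. The
shell is compact and avoids the origin. Approximate $u_H$ uniformly on
it by a Lipschitz $\Ub$-valued feedback. For a close approximation and
small $\epsilon$, solutions of \eqref{eq:bench} satisfy
$\dot V^*\le-q(V^*)+\kappa^2\Delta+\epsilon'<0$ on the shell. Both
sublevel sets are then invariant, and the smaller one is reached by time
$T_X$. Their compactness gives the clearances in
Definition~\ref{def:att}.
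\end{proof}

With $\kappa=3$ and the two-power function $q$ of \cite[Rem.~4]{VD},
Theorem~\ref{thm:main} gives an explicit deadline and radius for the
signals of \cite{VD}. They contain no approximation, window-length, or
policy-mismatch term.

\subsection{Sharpness of the Threshold}

A \emph{learning controller} may first run any finite number of
experiments of finite duration. It chooses their initial states and
inputs adaptively and observes the complete state trajectories. In
operation, it generates a $\Ub$-valued input causally from these data,
the state history, and a random seed. It may keep learning throughout.
We require only that its closed loop have a unique solution.

\begin{assumption}[Nondegenerate input maps]\label{ass:nd}
There are a point $x^\circ$ with $\|x^\circ\|>r$ and a unit vector
$p\perp x^\circ$ such that the segment $[0,x^\circ]$ lies in
$\inte\Omega$ and the numbers
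\[
b:=\max_{u\in\Ub}p^\top g(x^\circ)u,\qquad
c:=\max_{w\in\cW}p^\top G(x^\circ)w
\]
satisfy $c>0$ and $b>\kappa c$.
\end{assumption}

This requires $n\ge2$. It says that, at one point and in one transverse
direction, the attack has an effect and the actuator can overcome it at
level $\kappa$.

\begin{theorem}[Converse]\label{thm:converse}
Let $g,k,\Omega$ be as in Assumption~\ref{ass:plant}, let
Assumption~\ref{ass:nd} hold, and take $X_0=\{x^\circ\}$. Suppose that
$2\sigma+\lambda>\kappa$. For every $T_X>0$, there are two locally
Lipschitz drifts $f_\pm$, vanishing at the origin, with the following
properties.

\emph{(i)} The pair $(T_X,r)$ is $\kappa$-attainable for each of them.

\emph{(ii)} Under suitable state-feedback signals of level $\sigma$,
they produce identical data in every experiment.

\emph{(iii)} For every learning controller trained on these data, there
are a choice of drift $f_\pm$ and a signal of level $\lambda$ such that,
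with probability at least $1/2$, the state started at $x^\circ$ never
enters $r\B$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

The controller in (iii) may know $f_+$, $f_-$, and all three levels. A
deterministic controller fails with certainty, and extending the
deadline does not help. The signals used act for a finite time, so they
belong to the class $\mathcal L_2\cap\mathcal L_\infty$ of \cite{VD}.
Their energy can grow with the length of the experiments, in agreement
with Remark~\ref{rem:data}. For $\sigma=\lambda$,
Theorems~\ref{thm:main} and~\ref{thm:converse} show that level
$\kappa/3$ can be guaranteed over the whole class of drifts, and that no
higher level can.

\subsection{The Least Deadline Under Matched Attacks}

Theorem~\ref{thm:converse} concerns the worst drift. For matched
attacks, a sharp statement also holds plant by plant. Let $k=0$, so that
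we may take $w=a$, and let $\cW=\{a:|a_\ell|\le\bar a\}$. For $m=1$ this
is the attack set of \cite{VD}. Put $\mu:=\sigma+\lambda$ and assume
$\mu\bar a<\min_\ell\bar u_\ell$.

Fix a drift $f_0$ satisfying Assumption~\ref{ass:plant}. Let
$\mathcal F_\sigma$ consist of the drifts $f_0+g\psi$, where $\psi$ is
locally Lipschitz, vanishes at the origin, and takes values in
$\sigma\cW$. The attack $a=-\psi(x)$ makes each of them produce the data
of the attack-free plant $f_0$. Consider the reduced plant
\begin{equation}\label{eq:red}
\dot y=f_0(y)+g(y)v,\qquad|v_\ell|\le\bar u_\ell-\mu\bar a.
\end{equation}
Let $\underline T_\mu$ be the infimum of the times within which
\eqref{eq:red} can be steered from every point of $X_0$ to the origin
inside $\Omega$. Define $\overline T_\mu$ in the same way with
$\inte\Omega$. The two agree when the state constraint is inactive. Call
\eqref{eq:red} \emph{locally asymptotically controllable} if, for each
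$r>0$, every point of some ball $r'\B$, $r'>0$, can be driven
asymptotically to the origin inside $(r/2)\B$.

\begin{theorem}[Least deadline]\label{thm:time}
In this setting, the following hold.

\emph{(i)} Let \eqref{eq:red} be locally asymptotically controllable and
$T_X>\overline T_\mu$. Then $(T_X,r)$ is $\mu$-attainable for $f_0$ for
every $r>0$. At sufficiently fine resolution, the controller learned
from a covering stack of attack-free trajectories of $f_0$ achieves
\eqref{eq:spec} from $X_0$, for all $f\in\mathcal F_\sigma$ and all
attacks of level $\lambda$.

\emph{(ii)} Let $T_X<\underline T_\mu$. Then there are $r>0$,
$x(t_0)\in X_0$, $f\in\mathcal F_\sigma$, and a state-feedback attack of
level $\lambda$ for which no $\Ub$-valued input achieves
\eqref{eq:spec}.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

For $\sigma=0$, the drift in (ii) is $f_0$ itself. Thus
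$\underline T_\lambda$ is a physical lower bound of the kind requested
in \cite{VD}. Under the controllability hypothesis in (i), a learner
with clean data approaches it whenever
$\underline T_\lambda=\overline T_\lambda$.

\section{Analytical Illustration}

Consider a single joint $\ddot q=u+a$ that starts at rest with
$|q|\le q_0$. Let $\Omega$ contain the time-optimal paths in its
interior. The classical bang-bang solution gives
\[
\underline T_\mu=\overline T_\mu=2\sqrt{q_0/(\bar u-\mu\bar a)}.
\]
Take $q_0=2$, $\bar u=8$, $\bar a=2$, and $\lambda=1$.

With clean data, the infimal horizon compatible with every radius is
$2/\sqrt3\approx1.15$~s. Suppose instead that the data look like those
of this joint but may have been attacked at level one. The infimal
horizon that can be guaranteed is then $\sqrt2\approx1.41$~s. Finally,
suppose that this joint is the true plant and that its data are
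corrupted arbitrarily at level one. Theorem~\ref{thm:time}(i) with
$\mu=3$ and Theorem~\ref{thm:main} show that every horizon above $2$~s
is met. In each case, refining the resolution makes the radius as small
as desired, although the attack never decays.

\section{Discussion}

Theorem~\ref{thm:main} strengthens the closed-loop conclusion of
\cite{VD} by means of a different critic, and this has costs. The sizes
of the table and of a covering stack grow exponentially with $n$, and
the gain \eqref{eq:gain} grows with the table. The policy switches
between nearly saturated values. The critic solves the deadline game
\eqref{eq:B}, and no optimality is claimed for the integral cost of
\cite{VD}.

The drifts in Theorem~\ref{thm:converse} are stiff and contain a region
from which the state cannot escape. Narrower classes, such as linear
plants or rigid manipulators, may admit a threshold better than
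\eqref{eq:threshold}. Their thresholds are not determined here, nor is
the threshold for unknown input maps.

\section{Conclusion}

With covering data and fine resolution, integral reinforcement learning
meets any deadline and radius that a model-based controller meets with
a positive margin at attack level $\kappa$, provided that
$2\sigma+\lambda\le\kappa$. Beyond data collection, it needs only an
arbitrarily short assigned learning time. For nondegenerate input maps,
no learning controller has this guarantee for all locally Lipschitz
drifts under a weaker inequality. In the worst case, an attack on the
data therefore costs exactly twice as much as an equal attack during
operation.

\appendices

\section{Proof of Lemma~\ref{lem:tube}}\label{app:tube}

The proof uses the extremal aiming of Krasovskii and Subbotin \cite{KS}.
Fix the maps of Definition~\ref{def:att}, and consider all the resulting
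solutions $y(\cdot)$ of \eqref{eq:bench}. For $j<N$, let $S_j$ be the
set of their values $y(jh)$. Let $S_N$ be the set of their values
$y(ih)$ with $i\ge N$. Put $\rho:=\epsilon/(4L)$ and
\[
\mathcal S:=\{(j,\xi)\in\mathcal Z:\xi\in S_j+\rho\B\}.
\]
These nodes are safe because $\rho+\eta\le\epsilon$. Property (a) holds
because $X_0+\epsilon\B\subset\Omega$ and, by \eqref{eq:small},
$\eta h/4\le\rho/2$.

For (b), let $(j,\xi)\in\mathcal S$. Choose a solution and an index $i$
with $\min\{i,N\}=j$ such that $p:=\xi-y(ih)$ has norm at most $\rho$.
Let $u^\circ$ be a vertex of $\Ub$ minimizing $p^\top g(\xi)u$, and let
$w^\circ$ maximize $p^\top G(\xi)w$ over $\kappa\cW$. We show that
$u:=(1-h)u^\circ$ has the required property.

After time $ih$, replace the signals driving $y$ by the constants
$w^\circ$ and $e=\epsilon p/\rho$. Nonanticipativity leaves $y(ih)$
unchanged. The new point $y':=y((i+1)h)$ belongs to $S_{j^+}$ and
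satisfies
\[
\frac{y'-y(ih)}h=F(\xi,\tilde u,w^\circ)+\frac{\epsilon p}{\rho}+e_1,
\]
where $\tilde u\in\Ub$ is the mean input and $\|e_1\|\le L(\rho+Mh)$.

Let $\xi'$ satisfy \eqref{eq:tube}, and write $\xi'-y'=p+hv$. Both
difference quotients have norm at most $M$, so $\|v\|\le2M$. The choices
of $u^\circ$ and $w^\circ$ give $p^\top g(\xi)(u-\tilde u)\le hM\|p\|$
and $p^\top G(\xi)(w-w^\circ)\le0$ for $w\in\kappa\cW$. Hence, by
\eqref{eq:res} and \eqref{eq:small},
\begin{align*}
p^\top v&\le\|p\|(hM+4\eta+L\rho+LMh)-\epsilon\|p\|^2/\rho\\
&\le\epsilon\|p\|/2-\epsilon\|p\|^2/\rho.
\end{align*}
With $s:=\|p\|/\rho\in[0,1]$, it follows that
\[
\|\xi'-y'\|^2\le(\rho^2-2h\epsilon\rho)s^2+h\epsilon\rho s+4M^2h^2.
\]
By \eqref{eq:res}, $4M^2h\le\epsilon\rho$. Since $M\ge\epsilon$, this
also gives $2h\epsilon\le\rho$. The right-hand side is therefore largest
at $s=1$, where it equals $\rho^2-h\epsilon\rho+4M^2h^2\le\rho^2$. Thus
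$(j^+,\xi')\in\mathcal S$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

The drift will carry the state toward a trap that can be passed on
either side. The controller must commit to a side before it meets a
lateral force, whose sign distinguishes $f_+$ from $f_-$. A controller
that knows the sign gains $\sigma$ from the force and loses $\kappa$ to
the attack. One that guesses wrongly loses $\sigma+\lambda$. The edge of
the trap is placed between these two outcomes.

\emph{Construction.} Choose $u^\circ\in\Ub$ and $w^\circ\in\cW$
attaining $b$ and $c$. Define
\begin{gather*}
\Gamma:=(2\sigma+\lambda-\kappa)c,\qquad C:=b+(\sigma+\lambda)c,\\
\tau:=\Gamma/(40C),\qquad\varrho:=(b-\kappa c)\tau/2,\\
H:=2C+b-(\sigma+\lambda)c+\Gamma/2.
\end{gather*}
Then $\Gamma,\varrho>0$, $0<\tau<1/20$, and $H>C$. Choose $K>0$ such
that $KH>\|g(x)u+G(x)w\|$ on
$\Omega\times\Ub\times(\sigma+\lambda)\cW$. Fix three Lipschitz
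functions:
\begin{itemize}
\item $\chi_1(Z)\ge0$ is supported in $[\tau,2\tau]$ and has integral
$2C$.
\item $\chi_2(Z)\in[0,1]$ is supported in $[3\tau,3]$ and equals one on
$[4\tau,2]$.
\item $\chi_3(Z,Y)\in[0,1]$ is even in $Y$, is supported in
$\{1-\tau\le Z\le3,\ |Y|\le H+\Gamma/4\}$, and equals one on
$\mathcal T:=[1,2]\times[-H,H]$.
\end{itemize}
For a small $\nu>0$, to be chosen last, set
\[
Z:=\frac1\nu\Big(1-\frac{x^{\circ\top}x}{\|x^\circ\|^2}\Big),\qquad
Y:=\frac{p^\top x}{\nu^2},
\]
and define
\begin{align*}
f_0(x):={}&-x/\nu+\chi_1(Z)\sat(Y/\varrho)\,p\\
&+\chi_3(Z,Y)\big[2(Z-1)_+\,x^\circ/\nu-KYp\big],\\
f_\pm(x):={}&f_0(x)\pm\sigma\chi_2(Z)G(x)w^\circ.
\end{align*}
These maps are locally Lipschitz. They vanish at $x=0$, where
$Z=1/\nu>3$. Replacing $(p,u^\circ,w^\circ)$ by its negative exchanges
$f_+$ and $f_-$ and reverses the sign of $Y$.

Start at $x^\circ$ at time zero, so that $Z=Y=0$. Let a prime denote
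differentiation with respect to $s:=t/\nu^2$. Allow any input in $\Ub$,
any signal of level $\max\{\kappa,\lambda\}$, and an additive
perturbation with $\|e\|\le\nu$. While $x\in\Omega$,
\begin{align}
Z'={}&1-\nu Z-2(Z-1)_+\chi_3+O(\nu),\label{eq:Z}\\
Y'={}&-(\nu+K\chi_3)Y+\chi_1\sat(Y/\varrho)+p^\top g(x)u\notag\\
&+p^\top G(x)(w\pm\sigma\chi_2w^\circ)+O(\nu).\label{eq:Y}
\end{align}
All implied constants are independent of $\nu$ and of the signals. Since
$\dot x=O(1/\nu)$ in $\Omega$, we have $x=x^\circ+O(\nu)$ and $Z=O(1)$
for $s\le4$. Equation \eqref{eq:Y} gives $Y=O(1)$ there as well. On this
interval, $g$ and $G$ can therefore be evaluated at $x^\circ$, and
$\nu Z$ and $\nu Y$ can be dropped, with error $O(\nu)$.

\emph{Proof of (i).} By symmetry, consider $f_+$. Apply $u\equiv u^\circ$
against any signal of level $\kappa$ and any $\|e\|\le\nu$. First delete
the $\chi_3$-term from the drift. Then $\dot x=-x/\nu+O(1)$ in $\Omega$,
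so
\begin{equation}\label{eq:decay}
x(t)=\exp(-t/\nu)x^\circ+O(\nu).
\end{equation}
For small $\nu$, this keeps $x$ in a fixed compact subset of
$\inte\Omega$, so \eqref{eq:decay} holds for all $t\ge0$.

For $s\le4$, we have $Z'=1+O(\nu)$. Until $Z$ reaches $\tau$,
$Y'\ge b-\kappa c-O(\nu)$. Hence $Y\ge2\varrho-O(\nu)>\varrho$ at that
time. From then until $s=4$, $Y$ keeps increasing, with
\[
Y'\ge b-\kappa c+\chi_1+\sigma c\chi_2-O(\nu)>0.
\]
Once $Z\ge1-\tau$, integration gives
\begin{align*}
Y&\ge2C+(b-\kappa c+\sigma c)(1-5\tau)-O(\nu)\\
&\ge H+\Gamma/2-5\tau C-O(\nu)>H+\Gamma/4.
\end{align*}
At $s=4$, we have $Z>3$. The value $Z=3$ is never reached again, because
$Z'>0$ there. Thus $\chi_3$ vanishes along the whole solution, which by
uniqueness is also the solution for the full drift. For small $\nu$,
\eqref{eq:decay} verifies Definition~\ref{def:att} with margin $\nu$.

\emph{Proof of (ii).} Under $w=\mp\sigma\chi_2(Z)w^\circ$, both plants
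obey $\dot x=f_0(x)+g(x)u$.

\emph{Proof of (iii).} In operation, let $w=0$ until $s_1:=5\tau/2$. On
this interval $Z<3\tau$, so the two drifts agree along the trajectory.
By (ii), each random seed gives the same value $Y(s_1)$ for both plants.
One of the events $\{Y(s_1)\ge0\}$ and $\{Y(s_1)\le0\}$ has probability
at least $1/2$. By symmetry, suppose that it is the first, and work on
that event. Choose the drift $f_-$, with $w=-\lambda w^\circ$ for
$s_1<s\le2$ and $w=0$ afterwards.

By \eqref{eq:Z}, $Z$ first reaches one at a time $s_2=1+O(\nu)$, and
$\chi_1=0$ on $[s_1,s_2]$. By \eqref{eq:Y},
$0\le Y(s_1)\le2C+bs_1+O(\nu)$. If $Y>0$ throughout $[s_1,s_2]$, the
first term of \eqref{eq:Y} is negative there, and
\begin{align*}
Y(s_2)&\le2C+b-(\sigma+\lambda)c(1-4\tau)+O(\nu)\\
&\le H-\Gamma/2+4\tau C+O(\nu)<H.
\end{align*}
Otherwise $Y$ vanishes somewhere in $[s_1,s_2]$. Since
$|Y|'\le C+O(\nu)$ almost everywhere on that interval,
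$|Y(s_2)|\le C+O(\nu)<H$. In both cases, $(Z,Y)\in\mathcal T$ at $s_2$.

While $x\in\Omega$, the velocity points strictly into $\mathcal T$ on
each face, for every input. Indeed, $Z'=1+O(\nu)$ at $Z=1$, and
$Z'=-1+O(\nu)$ at $Z=2$. At $|Y|=H$, the choice of $K$ gives $YY'<0$.
The component $x_\perp$ of $x$ orthogonal to $x^\circ$ and $p$ starts at
zero and obeys $\dot x_\perp=-x_\perp/\nu+O(1)$, so it remains $O(\nu)$.
Consequently $x(t)=x^\circ+O(\nu)$ for all $t\ge0$. For small $\nu$, the
state stays in $\Omega$ and never enters $r\B$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:time}}\label{app:time}

\emph{Proof of (i).} Against an attack of level $\mu$, the choice
$u=v-a$ is nonanticipative and lies in $\Ub$. It turns \eqref{eq:bench}
into \eqref{eq:red} with an additive perturbation $e$. We may assume
$r\B\subset\inte\Omega$. Let $r'\le r/2$ be given by local asymptotic
controllability.

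Each point of $X_0$ has an open-loop input $v$ that takes it, inside
$\inte\Omega$, to the origin at time $T_X$; an early arrival waits with
$v=0$. Each point of $r'\B$ has an input that takes it, inside
$\inte(\frac34r\B)$, to $\inte(r'\B)$ at some time not less than one. By
Gronwall's inequality, each of these inputs still leads to
$\inte(r'\B)$, within a compact subset of the same open set, for nearby
initial points and small $e$. Cover the compact sets $X_0$ and $r'\B$ by
finitely many such neighborhoods. Concatenating the corresponding inputs
gives a nonanticipative map with a common margin $\epsilon>0$. This
proves attainability.

The plant $f_0+g\psi$ under an attack $a$ of level $\lambda$ is the
plant $f_0$ under the attack $a+\psi(x)$, which has level $\mu$. The
second claim is therefore Theorem~\ref{thm:main} for $f_0$, with data
level zero, operating level $\mu$, and $\kappa=\mu$.

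\emph{Proof of (ii).} We construct a smooth subsolution, in the spirit
of \cite{Vinter}. Choose $T'\in(T_X,\underline T_\mu)$ and a point
$x_0\in X_0$ that \eqref{eq:red} cannot steer to the origin inside
$\Omega$ within time $T'$. For $\epsilon>0$, add to \eqref{eq:red} a
second control $e$ with $\|e\|\le\epsilon$. Let $\vartheta(x)$ be the
smaller of $T'$ and the infimal time needed to steer $x$ into
$\epsilon\B$ inside $\Omega+\epsilon\B$.

The velocity sets are compact, convex, and continuous in the state. For
such an inclusion, a bounded sequence of solutions whose velocity errors
tend to zero has a subsequence converging uniformly to a solution on a
bounded time interval \cite{AC}. It follows that $\vartheta$ is lower
semicontinuous. It also follows that $\vartheta=T'$ on $x_0+\epsilon\B$
for some $\epsilon>0$, since otherwise a limit as $\epsilon\to0$ would
contradict the choice of $x_0$. Fix this $\epsilon$.

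Choose $\delta_0\in(0,\epsilon/2]$ so that every field $f_0+gv$ in
\eqref{eq:red} changes by at most $\epsilon$ between any $x\in\Omega$
and any point of $x+2\delta_0\B$. Let $V$ be the convolution of
$\vartheta$ with a smooth probability density supported in $\delta_0\B$.
Then $V$ is smooth, $V(x_0)=T'$, and $V=0$ on $r\B$, where
$r:=\epsilon/2$.

Let $x\in\Omega$, $q=f_0(x)+g(x)v$, and $\|z\|\le\delta_0$. If $t>0$ and
$t\|q\|\le\delta_0$, the segment from $x+z$ to $x+z+tq$ is an admissible
path of duration $t$. Hence
$\vartheta(x+z)\le t+\vartheta(x+z+tq)$. Averaging over $z$ and letting
$t\to0$ gives $\nabla V(x)^\top q\ge-1$. Minimizing over $v$, with
$s(x):=g(x)^\top\nabla V(x)$, yields
\begin{equation}\label{eq:sub}
\nabla V^\top f_0-\sum_{\ell=1}^m(\bar u_\ell-\mu\bar a)|s_\ell|\ge-1
\quad\text{on }\Omega.
\end{equation}

For $\varsigma>0$, put $\psi_0:=\bar a\tanh(s/\varsigma)$. This map is
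locally Lipschitz, vanishes at the origin, and satisfies
$s_\ell\psi_{0,\ell}\ge\bar a(|s_\ell|-\varsigma)$. Take
$f=f_0+\sigma g\psi_0\in\mathcal F_\sigma$ and $a=\lambda\psi_0(x)$. By
\eqref{eq:sub}, every input in $\Ub$ gives
$\dot V\ge-1-m\mu\bar a\varsigma$ while $x\in\Omega$. If the trajectory
from $x(t_0)=x_0$ remains in $\Omega$, then, for small $\varsigma$,
\[
V(x(t_0+T_X))\ge T'-(1+m\mu\bar a\varsigma)T_X>0.
\]
Thus $\|x(t_0+T_X)\|>r$, and \eqref{eq:spec} fails. \hfill$\square$

\end{document}
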